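# A Complexity Dichotomy for the Transportation Problem with Separable Nonconvex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the integer transportation problem in which every supplier, market and edge has its own cost function of the quantity it handles. These functions can express market choice, fixed charges and minimum orders. For arbitrary families of functions added to the classical linear ones, we determine when the problem remains tractable. Suppose that the functions are given by tables or lists of affine pieces. If all edge costs are convex, and no supplier or market cost exceeds its convex envelope at two consecutive integers, then the problem is solvable in strongly polynomial time. Admitting any one other function makes it strongly NP-hard. The algorithm extends the theorem of Edmonds and Johnson to a class of nonconvex separable objectives, and a polynomial-time variant applies to bases of rationally represented matroids. Finally, we show that blossom inequalities do not extend in the same way: some tractable instances have convex hulls that require exponentially large coefficients.

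## 1 Introduction

In the transportation problem with market choice (TPMC), market $j$ either receives its whole demand $d_j$ or is rejected at a loss $r_j$. Damcı-Kurt, Dey and Küçükyavuz [7] prove that TPMC is polynomially solvable for demands at most two and strongly NP-hard for demands equal to three. All-or-nothing demand is only one source of nonconvexity. Suppliers pay setup costs, markets impose minimum orders, and carriers give discounts. We determine exactly which such costs leave the transportation problem tractable.

A *schedule* is a function $f:\mathbb Z\to\mathbb Q\cup\{+\infty\}$ whose domain $\operatorname{dom}f=\{q:f(q)<\infty\}$ is finite and nonempty. Take a bipartite graph with suppliers $V_1$, markets $V_2$ and edges $E$. Each node and edge has a schedule with domain in $\mathbb Z_+$. The *transportation problem with schedules* (TPS) is

$$\min\ \sum_{(i,j)\in E}f_{ij}(x_{ij})+\sum_{v\in V_1\cup V_2}f_v(q_v)\tag{1a}$$

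$$\text{s.t.}\quad\sum_{i:(i,j)\in E}x_{ij}=q_j\qquad\forall j\in V_2\tag{1b}$$

$$\sum_{j:(i,j)\in E}x_{ij}=q_i\qquad\forall i\in V_1\tag{1c}$$

$$x,\ q\ \text{integer}.\tag{1d}$$

A schedule is given as a list of *pieces*. These are progressions $\{\alpha,\alpha+2,\dots,\beta\}$ that partition its domain and on each of which it is affine. Numbers are written in binary. A table is a list of one-point pieces, and a linear segment takes at most two pieces.

A schedule is *classical* if it is affine on an interval of integers and infinite elsewhere. TPMC has classical supplier and edge schedules, and market $j$ has domain $\{0,d_j\}$ with $f_j(0)=r_j$ and $f_j(d_j)=0$. Capacitated facility location is obtained by giving each supplier a fixed charge on positive quantities. Both problems allow fractional shipments but have integer optimal solutions.

TPS is closely related to the general factor problem, which asks for a subgraph whose degrees lie in prescribed sets. That problem is NP-hard in general [15]. Cornuéjols [6] solved it when no set skips two consecutive values; see also Sebő [17]. Anshelevich and Karagiozova [2] solved an important weighted case. Dudycz and Paluch [9] handled all edge weights, using a local search in which at most two vertices leave their parity intervals. Kobayashi [13] extended this result to valuated jump systems with a strong base orderability property. Strongly polynomial algorithms are known for subcubic graphs [18] and, recently, for all graphs with integer capacities [21].

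Our algorithm takes its outer structure from these works. To our knowledge, they do not cover quantities that are allowed at a cost above the convex envelope, as happens under a fixed charge. Deza and Onn [8] consider arbitrary degree costs, solve the convex case, and show hardness when concave costs are admitted. Approximation algorithms for TPMC appear in [1].

Section 2 states the dichotomy and its extensions to integer programs and matroids. Section 3 proves the exchange theorem behind them. Its proof attaches an auxiliary binary variable to each nonconvex cost, and needs neither alternating paths nor base orderability. Section 4 concerns the convex hull. The classification is for separable costs. We do not classify revenues that depend arbitrarily on which suppliers serve a market.

## 2 Complexity

Let $\bar f$ be the convex envelope of a schedule $f$. An integer $q\in\operatorname{conv}(\operatorname{dom}f)$ is a *contact point* if $f(q)=\bar f(q)$, and a *peak* otherwise. A peak may have infinite cost. The ends of the domain and the breakpoints of $\bar f$ are contact points.

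The *jump* $\kappa(f)$ is the largest distance between consecutive contact points, or zero if the domain is a single point. Thus $\kappa(f)\le1$ means that $f$ is convex on an interval, and $\kappa(f)\le2$ means that no two peaks are adjacent. Adding an affine function changes neither the contact points nor the jump. A TPMC market has jump $d_j$.

Let $\Gamma_1,\Gamma_2,\Gamma_E$ be arbitrary sets of schedules with domains in $\mathbb Z_+$. In $\mathrm{TPS}(\Gamma_1,\Gamma_2,\Gamma_E)$, every supplier, market or edge schedule is either classical or a member of the corresponding set plus an affine function.

**Theorem 1.** *If $\kappa(f)\le2$ for all $f\in\Gamma_1\cup\Gamma_2$ and $\kappa(f)\le1$ for all $f\in\Gamma_E$, then $\mathrm{TPS}(\Gamma_1,\Gamma_2,\Gamma_E)$ is solvable in strongly polynomial time. Otherwise it is strongly NP-hard.*

Throughout, rounding counts as an arithmetic operation.

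**Example 1.** Consider facilities with a setup cost $F\ge0$ and quadratic congestion, so that $f(0)=0$ and $f(q)=F+q^2$ for $1\le q\le s$, where $s\ge3$. The positive contact points begin at the smallest minimizer of $f(q)/q$ and are consecutive from there on.

1. For $F\le2$ the schedule is convex.
2. For $2<F\le6$ its jump is two, so the location problem is polynomially solvable whatever the capacities.
3. For $F>6$ its jump is at least three, so the problem is strongly NP-hard.

Here $f$ is given as a table. Matching gadgets do not reach the threshold $F=6$. In such a gadget, swapping an alternating path between optimal matchings for zero and three terminals gives $f(1)+f(2)\le f(0)+f(3)$. This inequality fails for $F>4$.

The two halves of Theorem 1 follow from results on the integer program

$$\min\Big\{\sum_{j=1}^n f_j(x_j):Ax=b,\ x\in\mathbb Z^n\Big\},\tag{2}$$

where $A$ and $b$ are integral. Let $A_j$ be column $j$ of $A$. We call (2) an *Edmonds–Johnson program* if all schedules are classical and $\|A_j\|_1\le2$ for all $j$. Such programs are solvable in strongly polynomial time [10], [16, Chapter 36]. For general schedules, the relevant quantity is the column norm multiplied by the jump.

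**Theorem 2.** *Suppose that*

$$\|A_j\|_1\,\kappa(f_j)\le2\qquad\text{for all }j.\tag{3}$$

*Then (2) is solvable in strongly polynomial time. If the schedules have $L$ pieces in total, it suffices to solve one linear program and $O(nL)$ Edmonds–Johnson programs.*

In (1), edge columns have norm two and node columns have norm one. Hence Theorem 2 gives the first half of Theorem 1. The next result gives the second half, and shows that (3) cannot be relaxed for any column and schedule.

**Proposition 1.** *Fix a schedule $f$, with domain in $\mathbb Z_+$ in Parts 1 and 2. Up to adding affine functions, let $f$ be the only nonclassical schedule. Each of the following problems is strongly NP-hard.*

1. *TPS with $f$ allowed at markets, or at suppliers, if $\kappa(f)\ge3$.*
2. *TPS with $f$ allowed on edges, if $\kappa(f)\ge2$.*
3. *Edmonds–Johnson programs with additional variables of schedule $f$, where the nonzero entries of each additional column form a fixed vector $c$, if $\|c\|_1\kappa(f)\ge3$.*

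The explicit description of the schedules in Theorem 2 cannot be replaced by an evaluation oracle.

**Example 2.** One supplier ships exactly one unit, and another ships any even quantity from $0$ to $2N-2$. Their only market has cost zero at $0,2,\dots,2N$ and arbitrary positive costs at the odd numbers in between. Condition (3) holds, but the optimal value is the least of $N$ unrelated numbers.

The method also applies to matroids. Szabó [19] proved a conjecture of Recski by finding independent sets of linear matroids whose intersection sizes with given classes lie in prescribed sets with no two consecutive gaps. The weighted result of [13] applies to strongly base orderable matroids. The next theorem allows weights and nonconvex costs without that assumption.

**Theorem 3.** *Let a matroid on $S$ be represented by a rational matrix. Let $w\in\mathbb Q^S$, let $S_1,\dots,S_m$ partition $S$, and let $f_j$ be schedules with $\operatorname{dom}f_j\subseteq\{0,\dots,|S_j|\}$ and $\kappa(f_j)\le2$. A base $B$ minimizing*

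$$w(B)+\sum_{j=1}^m f_j(|B\cap S_j|)$$

*can be found in polynomial time.*

Proposition 1 and Theorems 2 and 3 are proved in the Appendix. Both algorithms rest on the next section.

## 3 The Structure of Optimal Solutions

Let $\kappa(f)\le2$. A *run* of $f$ is either a maximal progression $\{\alpha,\alpha+2,\dots,\beta\}$ of contact points, or a single peak of finite cost. The runs partition $\operatorname{dom}f$, and $f$ is convex on each run. The two neighbors of any peak lie in the same run.

We show that, after a unit change in the right-hand side, at most one nonconvex variable has to leave its run.

### 3.1 Gluing Valuated Δ-Matroids

We call $g:\{0,1\}^N\to\mathbb R\cup\{+\infty\}$ a *valuated Δ-matroid* if the following holds: whenever $g$ plus a linear function has exactly two minimizers, they differ in at most two coordinates. Minimizers are required to have finite value, and distances are in the $\ell_1$-norm. This is the notion of Cheung, Chin, Liu and Vinzant [5]. It imposes no parity condition on the domain.

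The class is closed under adding linear functions and complementing coordinates. It is closed under fixing a coordinate, since a large linear term enforces the fixed value. It is also closed under sums of functions on disjoint sets of variables, since the minimizers of such a sum form a product.

**Lemma 1.** *Let $g$ be a valuated Δ-matroid that is finite somewhere on each of the faces $u_i=0$ and $u_i=1$. Every minimizer on one face is within distance two of a minimizer on the other.*

*Proof.* Add a multiple of $u_i$ to make the two minima equal, and let $Z$ be the set of all minimizers. Each $z\in Z$ is a vertex of $\operatorname{conv}(Z)$. Since $u_i$ is not constant on $Z$, it changes along some edge $[z,z']$ of this polytope. The edge contains no other binary point. Adding a small multiple of a linear function that exposes the edge leaves $z$ and $z'$ as the only minimizers. Hence $\|z-z'\|_1\le2$. ∎

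The next lemma is known for unweighted Δ-matroids [4] and for valuations of constant parity [14].

**Lemma 2.** *If $G(u,s,t)$ is a valuated Δ-matroid, where $s$ and $t$ are single coordinates, then so is*

$$g(u)=\min\{G(u,0,0),\,G(u,1,1)\}.$$

*Proof.* Suppose that $g$ plus a linear function has exactly two minimizers $u$ and $u'$. Absorb the linear function into $G$. If both minimizers attain their value in $G(\cdot,0,0)$, or both in $G(\cdot,1,1)$, then they are the only minimizers of that valuated Δ-matroid, and we are done.

Otherwise, we may assume that $u$ is the unique minimizer of $G(\cdot,0,0)$ and $u'$ is the unique minimizer of $G(\cdot,1,1)$. The function $G$ must be finite somewhere with $s\ne t$. If it were not, its only minimizers would be $(u,0,0)$ and $(u',1,1)$, which are at distance at least three.

By symmetry, let $z$ minimize $G(\cdot,0,1)$. Lemma 1 applied to $G(\cdot,0,\cdot)$ gives $\|z-u\|_1\le1$. Applied to $G(\cdot,\cdot,1)$, it gives $\|z-u'\|_1\le1$. Therefore $\|u-u'\|_1\le2$. ∎

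### 3.2 Recording a Change of Run

After a small perturbation, one extra binary coordinate can record whether a quantity has left its run. We write $|u|$ for the sum of the coordinates of $u$.

**Lemma 3.** *Let $\kappa(f)\le2$ and $\eta>0$, and let $\theta:\mathbb Z\to\{0,1\}$ be constant on each run of $f$. Then*

$$G(u,t)=f(|u|)-\eta\,|u|\,(k-|u|)+\tfrac{\eta}{2}\,\big|t-\theta(|u|)\big|\tag{4}$$

*is a valuated Δ-matroid on $\{0,1\}^k\times\{0,1\}$.*

*Proof.* Suppose that $G$ plus a linear function has exactly two minimizers $(u,t)$ and $(u',t')$, at distance at least three.

First suppose that $u$ and $u'$ are incomparable. Choose $i,l$ with $u_i=u'_l=1$ and $u_l=u'_i=0$, and interchange coordinates $i$ and $l$ in both points. This preserves their sum and both values of $G$, so the new points are minimizers. Each is at distance two from the point it came from. This gives a third minimizer, a contradiction.

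We may therefore assume that $u\le u'$. Put $a=|u|$ and $a'=|u'|$, so that $a'-a\ge2$. There are two cases.

1. No contact point lies strictly between $a$ and $a'$. Then $a'=a+2$ and $a+1$ is a peak. Hence $t\ne t'$ and $\theta(a)=\theta(a')$. The points $(u,t')$ and $(u',t)$ have the same sum and the same total value of $G$ as the two minimizers. They are therefore further minimizers, a contradiction.

2. A contact point $q$ lies strictly between $a$ and $a'$. Put $\lambda=(q-a)/(a'-a)$. Convexity of $\bar f$ gives $f(q)\le(1-\lambda)f(a)+\lambda f(a')$.

   Obtain $U$ from $u$ by switching on $q-a$ coordinates, chosen uniformly at random among those where $u$ and $u'$ differ. Let $T=t'$ with probability $\lambda$, and $T=t$ otherwise. The mean of $(U,T)$ is $(1-\lambda)(u,t)+\lambda(u',t')$, and

   $$\mathbb E\,G(U,T)\le(1-\lambda)G(u,t)+\lambda G(u',t')-\eta(q-a)(a'-q)+\tfrac\eta2 .$$

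   The last two terms have a negative sum. Thus some outcome is better than the two minimizers, a contradiction. ∎

### 3.3 The Exchange Theorem

To treat Theorems 2 and 3 together, we consider

$$\min\Big\{\sum_j f_j(x_j)+h(v):Ax+Cv=b,\ x\in\mathbb Z^n,\ v\in\{0,1\}^N\Big\}.\tag{5}$$

Here $h$ is a valuated Δ-matroid and every column of $C$ is a signed unit vector. Each $x_j$ is of one of two kinds:

- a *unit variable*, with $\|A_j\|_1=1$ and $\kappa(f_j)\le2$;
- an *edge variable*, with $\|A_j\|_1=2$ and $\kappa(f_j)\le1$.

A feasible solution is required to have finite cost.

**Theorem 4.** *Let $(x,v)$ and $(y,v')$ be feasible solutions of (5) with equal cost. Suppose that every other feasible solution in the smallest box containing them costs more. Then $x_j$ and $y_j$ lie in different runs for at most two unit variables.*

*Proof.* Restrict the problem to the box, and substitute out the coordinates that are constant on it. After translations and reflections, $x_j=0$ and $y_j=k_j\ge1$ for all $j$. Replace the schedule of each edge variable by its chord on $[0,k_j]$. By convexity, this lowers no cost and preserves the costs of the two given solutions.

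For each unit variable, let $\theta_j$ be zero on the run containing $0$ and one elsewhere. Write every variable $j$ as the sum of $k_j$ binary variables. For a unit variable, add a binary variable $t_j$ and replace its cost by the function $G_j$ of (4), with $k=k_j$ and $\theta=\theta_j$. Let $\Phi(t)$ be the optimal value of the resulting problem for fixed $t$.

We claim that $\Phi$ is a valuated Δ-matroid. Count an entry $\pm2$ of $A$ as two occurrences in its row. Then every binary variable other than the $t_j$ occurs exactly twice:

- twice in the rows, if it comes from an edge variable;
- once in a row and once in $G_j$, if it comes from a unit variable;
- once in a row and once in $h$, if it is a coordinate of $v$.

Give each occurrence its own copy of the variable, and charge each linear cost to one copy. After complementing the copies with coefficient $-1$, a row fixes the sum of its copies. Any two solutions of such an equation are incomparable. The interchange argument in Lemma 3 therefore shows that its $0/\infty$ indicator is a valuated Δ-matroid.

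The row indicators, the functions $G_j$ and $h$ now have disjoint sets of variables. Their sum, with the linear costs added, is a valuated Δ-matroid. Applying Lemma 2 to each pair of copies yields $\Phi$, which proves the claim.

Let $J$ be the set of unit variables that change run, and assume $J\ne\emptyset$. The quadratic terms in (4) vanish at the two given solutions. For small $\eta$, all other solutions remain more expensive. The absolute value terms vanish at the first solution only for $t=0$, and at the second only for $t=\mathbf 1_J$. Hence $0$ and $\mathbf 1_J$ are the only minimizers of $\Phi$, and $|J|\le2$. ∎

**Corollary 1.** *Let $(x,v)$ be optimal for (5) with right-hand side $b$. Let $b'$ be an integer vector with $\|b-b'\|_1=1$ for which (5) is feasible. Then some optimal solution $(y,v')$ for $b'$ has $y_j$ in the run of $x_j$ for all but at most one unit variable.*

*Proof.* Choose an optimal $(y,v')$ for $b'$ that is closest to $(x,v)$. It is the only optimal solution for $b'$ in the box spanned by the two points. On this box, the distance from $(x,v)$ is an affine function. Add a small positive multiple of it to the objective. Within the box, the two points are now the unique optimal solutions for $b$ and $b'$, respectively.

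Add a unit variable $x_0\in\{0,1\}$ with column $b-b'$, and keep the right-hand side $b$. Choose its linear cost so that $(x,v)$ with $x_0=0$ and $(y,v')$ with $x_0=1$ cost the same. Theorem 4 applies. Since $x_0$ changes run, at most one other unit variable does. ∎

## 4 Valid Inequalities

Suppose that each market accepts the quantities in a given set, and that supplier and edge schedules are classical. If every acceptance set is an interval or a progression of step two, the constraints can be written as an Edmonds–Johnson program. Blossom inequalities then describe the convex hull [10], as observed for TPMC in [7].

We show that every other acceptance set with jump two behaves differently. The simplest is $\{0,2,3\}$, which describes a market of demand two that may take a third unit. Let $X$ be the set of feasible shipment vectors $x$.

**Theorem 5.** *Fix a finite set $B\subseteq\mathbb Z_+$ whose consecutive elements differ by one or two, with both differences occurring. For every $k\ge1$, there is an instance with $O(k)$ nodes, suppliers of capacity one, and acceptance sets $\{0,1\}$, $\{0,2\}$ and $B$, such that every linear description of $\operatorname{conv}(X)$ with integer coefficients has a coefficient of absolute value at least $2^{k-2}$.*

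The proof uses the rigidity of the metric of $K_{2,3}$, a familiar idea from the study of the metric cone [3].

*Proof.* We first construct a subgraph problem and then write it as a transportation problem.

1. *The graph.* The graph $H$ is the union of $H_1,\dots,H_k$. Here $H_i$ consists of the complete bipartite graph between $\{u,v_i\}$ and $W_i=\{v_{i-1},p_i,p'_i\}$, with edge lengths $2^{i-1}$, and the edge $e_i=uv_i$ of length $2^i$. Put $e_0=uv_0$.

   Consecutive graphs $H_i$ and $H_{i+1}$ share $e_i$, which is a shortest path between its ends in both. Those ends separate the earlier graphs from the later ones. Hence distances within $H_i$ equal distances in $H$. Call $\{u,v_i\}$ and the three pairs in $W_i$ *terminal pairs*. Each has distance $2^i$.

   Add a vertex $\rho$. For each terminal pair $\{s,t\}$, at distance $d$, add a vertex $z$ with edges $zs$ and $zt$ of length $d$ and an edge $z\rho$ of length $-3d$. Denote all these lengths by $\ell$. Let $Q$ be the convex hull of the incidence vectors $y$ of subgraphs with degree one at $\rho$, degrees in $\{0,2\}$ on $H$, and degrees in $\{0,2,3\}$ at the vertices $z$.

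2. *The minimizers of $\ell$.* By parity, every such subgraph has a vertex $z$ of degree three. This vertex uses the only chosen edge at $\rho$. Deleting its three edges leaves its terminals $s,t$ as the only vertices of odd degree, so an $s$–$t$ path remains. Passing through another added vertex does not shorten a path. Thus $\ell y\ge-3d+2d+d=0$. Equality holds for the three edges at $z$ together with any shortest $s$–$t$ path in $H$.

3. *The coefficients.* Let $c$ be a linear function that is constant on these minimizers. For distinct $p,p'\in W_i$, comparing shortest paths gives

   $$c(up)+c(pv_i)=c(up')+c(p'v_i)=c(e_i),$$

   $$c(up)+c(up')=c(pv_i)+c(p'v_i).$$

   These equations give $c(up)=c(p'v_i)$. Since $|W_i|=3$, all six bipartite edges have the same coefficient. Therefore $c(e_i)=2c(e_{i-1})$, and $c(e_k)=2^kc(e_0)$.

   In any linear description of $Q$, duality expresses $\ell$ as a combination of rows that are tight at all its minimizers. Since $\ell(e_0)=1$, one such row has $c(e_0)\ne0$. If its coefficients are integers, then $|c(e_k)|\ge2^k$.

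4. *The transportation instance.* For some $a$, the set $B\cap[a,a+3]$ is either $\{a,a+2,a+3\}$ or $\{a,a+1,a+3\}$. Turn each vertex into a market, with acceptance set $\{0,1\}$ at $\rho$, $\{0,2\}$ on $H$, and $B$ at each $z$. Give each $z$ a further $a$ private suppliers.

   Represent an edge $e$ by a new market with acceptance set $\{0,2\}$ and two suppliers, each joining this market to one end of $e$. Let $y_e=1$ mean that they ship to the ends. In the case $\{a,a+1,a+3\}$, instead represent each edge at $z$ by a single supplier adjacent to its two ends, and let $y_e=1$ mean that it does not ship to $z$.

   Consider the face of $\operatorname{conv}(X)$ on which all suppliers ship and $\rho$ is served. It is the image of $Q$ under an injective affine map. Each coordinate of this map is $1$, $y_e$ or $1-y_e$, and each $y_e$ occurs at most four times. Substituting the map into a description of $\operatorname{conv}(X)$, and adding the degree equation at $\rho$, gives a description of $Q$. By Step 3, some original coefficient has absolute value at least $2^k/4$. ∎

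## A Proofs of Section 2

**Proof of Proposition 1.** Let $a$ and $a+k$ be consecutive contact points with $k=\kappa(f)$. Subtract from $f$ the affine function that agrees with it at these two points, and call the result $\varphi$. Then $\varphi\ge0$, and its only zeros in $[a,a+k]$ are the two ends.

We reduce from Exact 3-Cover and 3-Dimensional Matching, which are NP-complete [11]. The first reduction adapts that of [7]. All other schedules below are zero on their domains. All numbers are bounded by constants, so the hardness is strong.

1. Given an instance of Exact 3-Cover, create for each element a supplier that ships exactly one unit. For each triple, create a market with schedule $\varphi$ adjacent to its three elements. Give this market two private suppliers, one shipping exactly $a$ units and the other between $0$ and $k-3$ units.

   A market of zero cost receives $a$ or $a+k$ units, and hence takes none or all of its elements. Both choices can be completed by its private suppliers. Thus a solution of cost zero exists if and only if an exact cover exists. Interchanging suppliers and markets proves the other assertion.

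2. Given an instance of 3-Dimensional Matching, make the elements of the first two classes markets of demand exactly one. Make those of the third class suppliers of exactly one unit. For each triple, create a supplier $i$ and a market $j$, both with quantity exactly $a+k$, joined by an edge with schedule $\varphi$.

   Join $i$ to the triple's two element markets and to a private market accepting between $0$ and $k-2$ units. Join $j$ to the triple's element supplier and to a private supplier shipping between $0$ and $k-1$ units.

   Then $a\le x_{ij}\le a+k$. The value $a+k$ uses none of the three elements, and the value $a$ uses all of them. Hence a solution of cost zero exists if and only if a perfect 3-dimensional matching exists.

3. Given an instance of Exact 3-Cover, create for each triple $T$ a variable $x_T$ with schedule $\varphi$. For each entry $c_i$ of $c$, add the row

   $$c_ix_T-\operatorname{sign}(c_i)\sum_{l=1}^{|c_i|k}u_{Til}=c_ia,$$

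   with new binary variables $u_{Til}$. Each triple has $\|c\|_1k\ge3$ such variables. Associate three of them with its elements. For each element, add a row requiring its associated variables to sum to one.

   Every binary variable has column norm at most two. The cost of $x_T$ is zero exactly when its binary variables are all zero or all one. Thus solutions of cost zero correspond to exact covers. ∎

**Proof of Theorem 2.** Substitute out variables with one-point domains, minimize separately over variables with zero columns, and check and remove zero rows. By (3), only unit and edge variables remain, and there are at most $2n$ rows.

*Computing envelopes and runs.* Every breakpoint of $\bar f_j$ is an end of a piece, so $\bar f_j$ can be computed from these ends. On a piece, $f_j-\bar f_j$ is concave and nonnegative. Hence either all points of the piece are contact points, or only its ends can be. The run through a given point is therefore found by scanning the pieces.

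*The restricted problem.* Suppose that each unit variable is confined to one run or one piece, with least element $\alpha_j$. Its cost there is convex and piecewise affine. Write $x_j=\alpha_j+2\sum_l\xi_{jl}$, with one bounded integer variable of linear cost for each affine segment. Since the slopes are nondecreasing, it is optimal to fill the segments in order.

Represent edge variables in the same way, with steps of one. All new columns have norm two. The restricted problem is thus an Edmonds–Johnson program with $O(L)$ variables.

*The starting point.* Solve the linear program

$$\min\Big\{\sum_j\bar f_j(x_j):Ax=b,\ x\in\mathbb R^n\Big\}.$$

With one variable for each affine segment, its matrix has entries in $\{0,\pm1,\pm2\}$. Optimal primal and dual solutions can therefore be found in strongly polynomial time [20]. If it is infeasible, so is (2).

Otherwise, let $x^*$ be optimal and let $\pi$ be optimal multipliers for $Ax=b$. Then $x_j^*$ minimizes $\bar f_j(q)-(\pi A_j)q$. The minimizers form an interval whose ends are contact points. Since $\kappa(f_j)\le2$, this interval contains a contact point $x_j^0$ with $|x_j^0-x_j^*|\le1$.

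Each $x_j^0$ minimizes $f_j(q)-(\pi A_j)q$. Hence $x^0$ is optimal for (2) with right-hand side $b^0=Ax^0$, and $\|b-b^0\|_1\le2n$.

*Moving the right-hand side.* Choose $M$ larger than the sum of the differences between the largest and smallest finite values of the schedules. Add to row $i$ an integer variable $\sigma_i\in[-2n,2n]$ with cost $M|\sigma_i|$. These are unit variables with at most four pieces each, and $(x^0,0)$ is optimal for $b^0$.

Move from $b^0$ to $b$ along a shortest sequence of unit steps. There are at most $2n$ steps. Every intermediate problem is feasible, because we can keep $x^0$ and adjust $\sigma$.

At each step, try every unit variable and every piece of its schedule. Confine that variable to that piece, confine all other unit variables to their current runs, and solve the restricted problem. This takes $O(L)$ Edmonds–Johnson programs. By Corollary 1, the best solution found is optimal for the new right-hand side.

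By the choice of $M$, the final solution has $\sigma=0$ exactly when (2) is feasible, and in that case it solves (2). The number of arithmetic operations is polynomial in $n$ and $L$, and all intermediate numbers have polynomial size. ∎

**Proof of Theorem 3.** Let $h(v)=w(B)$ if $v$ is the incidence vector of a base $B$, and $h(v)=\infty$ otherwise. If two bases are at distance greater than two, symmetric base exchange gives two other bases with the same sum of incidence vectors. Hence $h$ is a valuated Δ-matroid.

Consider (5) with rows

$$v(S_j)-x_j+\sigma_j=b_j\qquad(j=1,\dots,m).$$

Here $x_j$ has schedule $f_j$, and the integer variable $\sigma_j\in[-|S|,|S|]$ has cost $M|\sigma_j|$. Choose $M$ larger than $\|w\|_1$ plus the sum of the ranges of the finite values of the $f_j$. The required right-hand side is $b=0$.

Start with a minimum-weight base, a minimizer $x_j$ of each $f_j$, and $\sigma=0$. This solution is optimal for its own right-hand side $b^0$, and $\|b^0\|_1\le|S|$. Move from $b^0$ to $0$ along a shortest sequence of unit steps. All intermediate problems are feasible. By Corollary 1, at each step it suffices to try every value of every single unit variable, with the others confined to their current runs.

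In such a subproblem, minimize out $x_j$ and $\sigma_j$. Infimal convolution preserves convexity on progressions of step two. Thus $|B\cap S_j|$ is confined to a progression $\{\alpha_j,\alpha_j+2,\dots,\beta_j\}$ and has a convex cost $\psi_j$ there. We intersect this progression with $[0,|S_j|]$, and discard the subproblem if the result is empty.

For each $j$, take a uniform matroid of rank $\beta_j$ on a copy of $S_j$ and $\beta_j-\alpha_j$ extra elements. Form the direct sum of these matroids with the given one. Vandermonde matrices give it a rational representation of polynomial size.

Pair each $e\in S$ with its copy, at weight $w_e$. Pair the extra elements of class $j$ among themselves, and give the $l$-th such pair the weight

$$\psi_j(\beta_j-2l)-\psi_j(\beta_j-2l+2).$$

By convexity, these weights are nondecreasing in $l$.

A base of the direct sum that is a union of pairs consists of a base $B$, its copy, and $(\beta_j-|B\cap S_j|)/2$ extra pairs for each $j$. The cheapest choice of these extra pairs costs $\psi_j(|B\cap S_j|)-\psi_j(\beta_j)$. The subproblem is therefore a minimum-weight parity base problem over the rationals, which Iwata and Kobayashi [12] solve in polynomial time.

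At $b=0$, the optimal solution has $\sigma=0$ whenever some base has finite cost, and its base is then optimal. ∎
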